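\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\df}{\coloneqq}
\newcommand{\er}{\mathrm{er}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\numberwithin{equation}{section}

\title[Learning without a hypothesis class]{Learning from the dyadic Markov chain without a hypothesis class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 62C20, 28A80}
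\keywords{Minimax lower bound, Non-irreducible Markov chain, Wasserstein distance, Weierstrass function}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
The generalization bounds of Sandri\'c and \v Sebek for non-irreducible Markov chains rest on two kinds of assumptions: the labeled chain contracts in the $\mathrm{L}^1$-Wasserstein distance, and the hypothesis class is totally bounded and has Lipschitz losses. We show that for their basic example, the dyadic chain with noiseless labels, and for its analogue on $[0,1]^d$, the second kind can be dropped, and we find the best possible learning exponent. Let the labeling function be continuous with values in $[-1,1]$, and suppose only that the labeled chain contracts by a factor $1-\eta\in(1/2,1)$ for the sum of the input and label distances. Put $D=d+1+\log_2(1-\eta)$. For the absolute loss, the minimax risk over all such functions and all initial distributions is of exact order $n^{-1/D}$, and the same holds for the Euclidean metric. For the sum metric and the loss $|y-y'|^q$, $q\ge1$, it is of order $n^{-\min\{q,D,d/(D-1)\}/D}$ up to logarithmic factors. In particular, for $d=1$ and the squared loss this exponent equals one precisely when $D$ is at most the golden ratio. A single algorithm attains these rates without knowing $\eta$. With i.i.d.\ inputs, the same assumptions yield no uniform rate.
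\end{abstract}

\maketitle

\section{Introduction}

Let $\sfX$ be a space of inputs, let $\sfY$ be a space of labels, and let $f\colon\sfX\to\sfY$ be an unknown function. A learning algorithm receives the training data
$$Z_i=(X_i,f(X_i)),\qquad i=0,\dots,n-1,$$
and returns an approximation of $f$. When the inputs are i.i.d., a uniform guarantee requires prior information about $f$, which is usually supplied by a hypothesis class, see \cite[Chapter 5]{SB}.

Sandri\'c and \v Sebek \cite{SS} carried this scheme over to Markov chains that need not be irreducible. They assume that the state space is complete, separable and bounded (their condition (A1)), that the hypothesis class is totally bounded and has Lipschitz losses ((A2) and (A3)), and that $\{Z_n\}_{n\ge0}$ contracts in the Wasserstein distance by a factor $1-\eta$ ((A4)). The order of their sample size is set by the covering numbers of the hypothesis class, and $\eta$ enters only through constants. Their example of a non-irreducible chain is the dyadic chain on $[0,1]$, which moves from $x$ to $x/2$ or $(x+1)/2$ with equal probabilities. They verify (A4) for it when $f$ has Lipschitz constant less than $\sqrt3$.

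Condition (A4) concerns the labeled chain, so it is also an assumption on $f$. In this article, we ask how much it says about $f$ by itself. For the dyadic chain it turns out to make $f$ learnable, with nothing in place of (A2) and (A3). We prove upper and lower bounds with matching exponents, and these exponents depend on $\eta$.

\subsection*{Main results}
Fix $d\ge1$, and put $\sfX\df[0,1]^d$, $\sfY\df[-1,1]$ and $N\df2^d$. We write $|x|$, $|x|_\infty$ and $x_1$ for the Euclidean norm, the maximum norm and the first coordinate of $x$. Let $\{B_n\}_{n\ge1}$ be i.i.d., uniform on $\{0,1\}^d$ and independent of $X_0$. The dyadic chain is given by
$$X_{n+1}\df w_{B_{n+1}}(X_n),\qquad w_b(x)\df\frac{x+b}{2}.$$
We write $\Ex_\mu$ for the expectation when $X_0$ has law $\mu$. The chain preserves the Lebesgue measure $\Leb$. It is not irreducible, since $X_n$ has rational coordinates if, and only if, $X_0$ does.

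For $f\colon\sfX\to\sfY$, the process $Z_n=(X_n,f(X_n))$ is a Markov chain on the graph of $f$. Denote its kernel by $\mathcal P_f$. We call a metric $\rho$ on the graph \emph{admissible} if
$$\max\{|x-x'|,|y-y'|\}\le\rho\bigl((x,y),(x',y')\bigr)\le|x-x'|+|y-y'|.$$
This covers the Euclidean metric, used in \cite{SS}, and the sum metric on the right-hand side, used in \cite{S}. Let $\mathscr W_\rho$ be the corresponding $\mathrm L^1$-Wasserstein distance. Given $\eta\in(0,1/2)$, we set $\theta\df1-\eta$ and denote by $\mathscr F_\eta$ the set of all $f\colon\sfX\to\sfY$ with the following two properties:

\smallskip
\begin{description}
\item[(B1)] $f$ is continuous.
\item[(B2)] For some admissible metric $\rho$ and all $z,z'$ in the graph of $f$,
$$\mathscr W_\rho\bigl(\mathcal P_f(z,\cdot),\mathcal P_f(z',\cdot)\bigr)\le\theta\,\rho(z,z').$$
\end{description}
\smallskip

\noindent These are conditions (A1) and (A4) of \cite{SS}, because the graph of a bounded function is complete exactly when the function is continuous. No $f$ satisfies (B2) with $\eta>1/2$, since the means of the input chains started at $x$ and $x'$ differ by $2^{-n}(x-x')$ at time $n$.

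The set $\mathscr F_\eta$ contains every $f\colon\sfX\to\sfY$ with $\Lip(f)\le2\theta-1$. By Lemma \ref{L5}, it also contains small multiples of the nowhere differentiable Weierstrass function $\sum_{k\ge0}\theta^k\cos(2\pi2^kx_1)$. Hence the Lipschitz condition (A3) fails if $\mathscr F_\eta$ itself is taken as the hypothesis class.

The invariant measure of $\{Z_n\}_{n\ge0}$ is the image of $\Leb$ under $x\mapsto(x,f(x))$. (In general it is not the normalized arc length mentioned in \cite{SS}.) For the loss $|y-y'|^q$, $q\ge1$, the error of a hypothesis $h$ is therefore
$$\er_f(h)\df\int_\sfX|h(x)-f(x)|^q\,\mathrm dx.$$
Define
$$D\df d+1+\log_2\theta\in(d,d+1),\qquad q_*\df\frac{d}{D-1}>1,\qquad\beta\df\frac{\min\{q,q_*,D\}}{D}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $d$, $\eta$ and $q$, and may change from line to line.

\begin{theorem}\label{T1}
There is an algorithm $\mathcal A$, depending only on $d$, such that for all $\eta\in(0,1/2)$, $q\ge1$, $f\in\mathscr F_\eta$ and every initial distribution $\mu$ of the dyadic chain,
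$$\Ex_\mu\bigl[\er_f\bigl(\mathcal A(Z_0,\dots,Z_{n-1})\bigr)\bigr]\le Cn^{-\beta}(\ln n)^C\qquad\forall n\ge2.$$
The logarithmic factor can be omitted if $q<\min\{q_*,D\}$ or $D<\min\{q,q_*\}$.
\end{theorem}

In the lower bounds the algorithm may be randomized, may know $\eta$ and $q$, and may return any measurable function.

\begin{theorem}\label{T2}
Let $\eta\in(0,1/2)$, $q\ge1$ and $n\ge2$, and let $h$ be the output of any algorithm on the sample $Z_0,\dots,Z_{n-1}$ from the labeled dyadic chain.
\begin{itemize}
\item[(i)] If $\mu$ is the point mass at $0$, there is $f\in\mathscr F_\eta$ with $\Ex_\mu[\er_f(h)]\ge cn^{-q/D}$.
\item[(ii)] For every $\mu$ there is $f\in\mathscr F_\eta$ with $\Ex_\mu[\er_f(h)]\ge cn^{-q_*/D}(\ln n)^{-C}$.
\item[(iii)] If $d=1$ and $\mu=\Leb$, there is $f\in\mathscr F_\eta$ with $\Ex_\mu[\er_f(h)]\ge c/n$.
\end{itemize}
In all three cases $f$ satisfies \textup{(B2)} for the sum metric. In \textup{(i)} it also satisfies \textup{(B2)} for the Euclidean metric.
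\end{theorem}

For $d\ge2$ we have $q_*<2<D$, so (iii) is needed only for $d=1$. Thus, in every dimension, the minimax risk over $f\in\mathscr F_\eta$ and over all initial distributions is $n^{-\beta}$ up to logarithmic factors. It is $n^{-\beta}$ up to constants in the two cases named in Theorem \ref{T1}. In terms of the sample size needed for expected error $\varepsilon$, this reads as follows.
\begin{itemize}
\item[(a)] For the absolute loss the order is exactly $\varepsilon^{-D}$.
\item[(b)] For the squared loss, which is the loss in the examples of \cite{SS}, the order is $$\varepsilon^{-\max\{1,\,D(D-1)/d\}}$$ up to logarithmic factors. When $d=1$ the two regimes meet at $D=(1+\sqrt5)/2$, that is, at $\eta\approx0.233$.
\end{itemize}

The three terms in $\beta$ have different origins. The number $D$ is the largest dimension that (B2) allows for the graph of $f$, and $n$ observations resolve such a graph to scale $n^{-1/D}$. This gives the term $q/D$. Next, (B2) is a contraction only on average: one branch may stretch the labels by the factor $N\theta>1$ if the others collapse them. A long run of that branch turns an error of size $t$ into one of order one on a set of measure about $t^{q_*}$, which gives the term $q_*/D$. Finally, the term $1$ comes from a spike that the sample misses.

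Smoothness does not explain these rates. The Weierstrass function above has H\"older exponent $s=\log_2(1/\theta)$, and the optimal $\mathrm L^1$-error for recovering the $s$-H\"older ball from $n$ values is of order $n^{-s/d}$, see \cite{N}. We always have $1/D>s/d$. Moreover, as $\eta\to0$ the exponent $s/d$ tends to zero, while $1/D$ stays above $1/(d+1)$.

The singularity of the kernel is essential. For i.i.d.\ uniform inputs the left-hand side in (B2) vanishes, so every continuous $f$ qualifies. For a closer comparison, let $d=1$ and let $B_n$ be uniform on $[0,1]$ instead of $\{0,1\}$. This chain satisfies the Doeblin condition, as its two-step density is at least $1$ on $[3/8,5/8]$. Its transition law at $x$ turns into the one at $x'$ when mass $|x-x'|$ is moved by $1/2$. Hence every continuous $f$ with $2\|f\|_\infty\le\theta-1/2$ satisfies (B2). In both cases the minimax risk does not tend to zero, see the comment after \eqref{eq:bit}. In \cite{SS} it is remarked that irreducibility has no influence on the order of the sample size. Once (A2) and (A3) are removed, the dyadic chain and these irreducible counterparts behave entirely differently.

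We do not determine the power of the logarithm in the cases where it appears. For the Euclidean metric alone, we do not know whether the exponent in Theorem \ref{T1} is optimal when $q>\min\{q_*,D\}$. Unlike \cite{SS}, we treat neither noisy labels nor general input chains.

\subsection{Literature review}
The closest earlier works are \cite{SS} and its sequel \cite{S}, which replaces covering numbers by Rademacher complexities for iterated random functions. Both require a hypothesis class with uniformly Lipschitz losses, and in their examples the contraction is derived from Lipschitz continuity of the labeling function. Kloeckner \cite{K} and Riekert \cite{R} prove uniform convergence rates over smooth test functions for Wasserstein-contracting chains. There the contraction rate only turns $n$ into $\eta n$. Learning a transition map or a one-step predictor from a single trajectory is studied, for instance, in \cite{ZSM} and \cite{KVR}. Our upper bound implicitly learns a transition map as well. However, our target is the rough invariant graph of that map, and the passage from one to the other is what produces $q_*$. We know of no earlier bound, upper or lower, for learning $f$ under (B1) and (B2) alone.

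Several of our tools come from fractal geometry. Invariant graphs of contracting skew products are classical, see \cite{KMY}, \cite{Ba} and \cite{St}. The fixed point construction in the proof of Theorem \ref{T2}(i) is that of Barnsley's fractal interpolation functions \cite{Ba}, and $D$ is the Lyapunov dimension familiar from \cite{KMY}. Randomizing a Weierstrass function in order to spread out its graph is an idea used by Hunt \cite{H}. Anttila, B\'ar\'any and K\"aenm\"aki \cite{ABK} randomize along the coordinates of a bi-H\"older embedding, and Buczolich, K\"aenm\"aki and Maga \cite{BKM} built such an embedding out of Weierstrass-type functions, see also \cite{Bu}. Lemma \ref{LA} is a variant of their results. We prove it in full because we need generators that change sign under a shift by $1/2$.

On the probabilistic side, we use the Poisson equation, as do \cite{GO} and \cite{SS}. Bounding nearest-neighbor distances by covering numbers is standard, see \cite{KP}. The lower bounds use Assouad's hypercube method \cite{A}. The exponent $q_*$ plays the role of Kesten's tail index \cite{Ke} for a random linear recursion.

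\section{Proof of the main results}

We write $\|\cdot\|_p$ for the norm of $\mathrm L^p(\sfX,\Leb)$, and $w_bx$ for $w_b(x)$. Sums over $b$ run over $\{0,1\}^d$. For $h\colon\sfX\to\sfY$ put
$$\rho_h(x,x')\df|x-x'|+|h(x)-h(x')|.$$

\subsection*{Proof of Theorem \ref{T1}}
Let $r_0\df2^{-d-2}$. For $\vartheta\in(0,1]$, let $\mathscr G_\vartheta$ be the set of continuous $h\colon\sfX\to\sfY$ such that
\begin{equation}\label{eq:sync}
\frac1N\sum_b|h(w_bx)-h(w_bx')|\le\vartheta\,\rho_h(x,x')\qquad\text{whenever }|x-x'|\le r_0.
\end{equation}
Fix $f\in\mathscr F_\eta$ and $\mu$. We first remove the freedom in the choice of the coupling in (B2).

\begin{lemma}\label{L1}
We have $f\in\mathscr G_\theta$.
\end{lemma}
\begin{proof}
Suppose first that $\rho_f(x,x')\le2r_0$. By (B2), the two transition laws are at Wasserstein distance at most $\theta\rho_f(x,x')<1/(2N)$. Both are uniform on $N$ points, so by Birkhoff's theorem some optimal coupling is a permutation of the indices $b$. For $b\ne b'$ we have $|w_bx-w_{b'}x'|\ge1/4$, so every permutation other than the identity costs at least $1/(2N)$. Hence the identity is optimal, which gives the inequality in \eqref{eq:sync} for this pair.

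Now assume only that $|x-x'|\le r_0$, and take an integer $J\ge2/r_0$. For $0\le j<J$, let $u_j$ be the first point of the segment from $x$ to $x'$ at which $f$ equals $f(x)+j(f(x')-f(x))/J$. Put $u_J\df x'$. By the intermediate value theorem, these points exist and lie on the segment in this order. Thus
$$\rho_f(u_j,u_{j+1})\le2r_0\qquad\text{and}\qquad\sum_{j<J}\rho_f(u_j,u_{j+1})=\rho_f(x,x').$$
Summing the inequalities for the pairs $(u_j,u_{j+1})$ proves the claim.
\end{proof}

\begin{lemma}\label{L2}
For every $t\in(0,1]$, the cube $\sfX$ can be covered by at most $Ct^{-D}$ Borel sets of $\rho_f$-diameter at most $t$.
\end{lemma}
\begin{proof}
Write $\osc(Q)\df\max_Qf-\min_Qf$. We claim that every closed dyadic cube $Q$ with $\diam Q\le r_0$ satisfies
\begin{equation}\label{eq:osc}
\frac1N\sum_b\osc(w_bQ)\le\theta\osc(Q)+(2N+1)\diam Q.
\end{equation}
Consider the segment from a minimizer to a maximizer of $f$ in $Q$. For $u\in Q$, let $u^*$ be the first point of this segment with $f(u^*)=f(u)$. By Lemma \ref{L1},
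$$|f(w_bu)-f(w_bu^*)|\le N\diam Q\qquad\text{for all }b.$$
Let $u_b$ and $v_b$ be a maximizer and a minimizer of $f\circ w_b$ in $Q$. List the $2N$ points $u_b^*,v_b^*$ in their order on the segment. The values of $f$ are non-decreasing along this list, so the $\rho_f$-distances between consecutive points add up to at most $\osc(Q)+\diam Q$. Applying Lemma \ref{L1} to consecutive points, we obtain
$$\frac1N\sum_b|f(w_bu_b^*)-f(w_bv_b^*)|\le\theta\bigl(\osc(Q)+\diam Q\bigr).$$
The last two displays give \eqref{eq:osc}.

Let $O_k$ be the average of $\osc(Q)$ over the dyadic cubes of side $2^{-k}$. The sets $w_bQ$ are exactly the cubes of the next generation. Hence $O_{k+1}\le\theta O_k+C2^{-k}$ as soon as $\sqrt d\,2^{-k}\le r_0$. Since $O_k\le2$ and $\theta>1/2$, it follows that $O_k\le C\theta^k$. The graph of $f$ over $Q$ is covered by at most $1+2^k\osc(Q)$ cubes of side $2^{-k}$ in $\R^{d+1}$. The whole graph thus needs at most $2^{dk}(1+2^kO_k)\le C2^{Dk}$ such cubes.
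\end{proof}

We next measure how close to a given point of the graph each branch has been observed. With $\min\emptyset=\infty$, define
$$r(x)\df\min\Bigl\{1,\ \max_b\,\min\{\rho_f(x,X_{i-1})\colon1\le i\le n-1,\ B_i=b\}\Bigr\}.$$

\begin{lemma}\label{L3}
For all $t\in(0,1]$ we have $\Ex_\mu[\Leb\{r>3t\}]\le Ct^{-D}/n$.
\end{lemma}
\begin{proof}
By Lemma \ref{L2}, it suffices to show that $\Ex_\mu[\Leb(A\cap\{r>3t\})]\le C/n$ for every Borel set $A$ of positive measure and $\rho_f$-diameter at most $t$. Pick $a\in A$ and put
$$\phi(x)\df\min\bigl\{1,(2-\rho_f(a,x)/t)_+\bigr\},\qquad\bar\phi\df\int_\sfX\phi(x)\,\mathrm dx\ge\Leb(A).$$
Let $\mathcal P$ be the transition operator of $\{X_n\}_{n\ge0}$. Viewed on the graph, $\phi$ is $(2/t)$-Lipschitz for the metric in (B2). Hence $\mathcal P^j\phi$ is $(2\theta^j/t)$-Lipschitz, and its integral is $\bar\phi$. This gives $\|\mathcal P^j\phi-\bar\phi\|_\infty\le C\theta^j/t$.

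Further, $\phi(x)=0$ unless $|x_1-a_1|<2t$. Given $X_0$, the first coordinate of $X_j$ is uniform on $2^j$ points with spacing $2^{-j}$. So both $\mathcal P^j\phi$ and $\bar\phi$ lie in $[0,4t+2^{-j}]$. Combining the two estimates,
$$\|\mathcal P^j\phi-\bar\phi\|_\infty\le2^{-j}+\min\{4t,C\theta^j/t\}\le2^{-j}+C\theta^{j/2}.$$
Therefore $\Gamma\df\sum_{j\ge0}(\mathcal P^j\phi-\bar\phi)$ satisfies $\|\Gamma\|_\infty\le C$, uniformly in $t$, and $\Gamma-\mathcal P\Gamma=\phi-\bar\phi$.

Fix $b$, and let $\tau_b\df\min\{i\ge1\colon\phi(X_{i-1})>0,\ B_i=b\}$. Then
$$\Ex_\mu\Bigl[\sum_{i<\tau_b}\phi(X_i)\Bigr]\le\sum_{i\ge0}\Prob_\mu\bigl(\tau_b>i,\ \phi(X_i)>0\bigr)=N\sum_{i\ge0}\Prob_\mu(\tau_b=i+1)\le N.$$
Stopping the martingale $\Gamma(X_k)+\sum_{i<k}(\phi(X_i)-\bar\phi)$ at $\tau_b\wedge n$ yields
$$\bar\phi\,\Ex_\mu[\tau_b\wedge n]\le N+2\|\Gamma\|_\infty.$$
Thus $\Prob_\mu(\tau_b\ge n)\le C/(n\Leb(A))$. If $\tau_b\le n-1$ for all $b$, then $r\le3t$ on $A$. A union bound over $b$ completes the proof.
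\end{proof}

We now define the algorithm. For each rational $\vartheta\in(0,1]$, fix a sequence in $\mathscr G_\vartheta$ that is dense in $\mathscr G_\vartheta$ for the sup-norm. Given $n$ observations, find the least $j\in\{1,\dots,n\}$ for which the sequence attached to $j/n$ has a member that fits every observed label to within $1/n$. The algorithm $\mathcal A$ returns the first such member, and returns $0$ if there is no such $j$. This rule is measurable and uses neither $\eta$ nor $q$.

Let $h$ be the output and put $e\df|h-f|$. By Lemma \ref{L1}, the value $j=\lceil\theta n\rceil$ qualifies. Hence $h\in\mathscr G_\vartheta$ for some $\vartheta\le\min\{1,\theta+1/n\}$, and $e(X_i)\le1/n$ for $0\le i\le n-1$.

\begin{lemma}\label{L4}
For every $x\in\sfX$,
$$\frac1N\sum_be(w_bx)\le\theta e(x)+C\bigl(r(x)+1/n\bigr).$$
\end{lemma}
\begin{proof}
Since $e\le2$, we may assume that $r\df r(x)\le r_0/2$. For each $b$ there is a point $u_b$ with $\rho_f(x,u_b)\le r$ such that $u_b$ and $w_bu_b$ are both observed inputs. Let $u$ be one of the points $u_b$. Then $\rho_f(u,u_b)\le2r$ and $\rho_h(u,u_b)\le2r+2/n$. Applying \eqref{eq:sync} to $f$ and to $h$, we get
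$$e(w_bu)\le e(w_bu_b)+N\rho_f(u,u_b)+N\rho_h(u,u_b)\le C(r+1/n)\qquad\text{for all }b.$$
A second application gives
$$\frac1N\sum_be(w_bx)\le\frac1N\sum_be(w_bu)+\theta\rho_f(x,u)+\vartheta\rho_h(x,u).$$
It remains to note that $\rho_h(x,u)\le r+e(x)+1/n$ and $\vartheta e(x)\le\theta e(x)+2/n$.
\end{proof}

Let $1\le p\le q$ and $p<q_*$. By Lemma \ref{L4} and the inequality $\sum_ba_b^p\le(\sum_ba_b)^p$ for $a_b\ge0$,
$$\|e\|_p=\Bigl(\frac1N\int_\sfX\sum_be(w_bx)^p\,\mathrm dx\Bigr)^{1/p}\le N^{1-1/p}\bigl(\theta\|e\|_p+C\|r\|_p+C/n\bigr).$$
Here $N^{1-1/p}\theta=2^{d/q_*-d/p}\le1-c(q_*-p)$. Since $e\le2$, we conclude that
\begin{equation}\label{eq:Lp}
\Ex_\mu[\er_f(h)]\le2^{q-p}\,\Ex_\mu\bigl[\|e\|_p^p\bigr]\le\frac{C}{(q_*-p)^p}\Bigl(\Ex_\mu\bigl[\|r\|_p^p\bigr]+n^{-p}\Bigr).
\end{equation}
By Lemma \ref{L3},
\begin{equation}\label{eq:r}
\Ex_\mu\bigl[\|r\|_p^p\bigr]\le C\int_0^1t^{p-1}\min\{1,t^{-D}/n\}\,\mathrm dt\le Cn^{-\min\{p,D\}/D}\ln n.
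\end{equation}
The constants in \eqref{eq:Lp} and \eqref{eq:r} are uniform in $p$. For a fixed $p\ne D$, the logarithm in \eqref{eq:r} can be replaced by a constant depending on $p$.

If $q<q_*$, take $p=q$. If $D<q_*\le q$, take $p=(D+q_*)/2$. In the remaining case $q_*\le\min\{q,D\}$, take $p=q_*-(q_*-1)/(2\ln n)$, for which $n^{-p/D}\le Cn^{-q_*/D}$. In each case \eqref{eq:Lp} and \eqref{eq:r} give the stated bound.\qed

\subsection*{Proof of Theorem \ref{T2}}
In each part we choose $f$ at random from a finite subset of $\mathscr F_\eta$, independently of the inputs, and bound the average error from below. We may assume that $n$ is large, because an algorithm is free to ignore part of its sample. Condition (B2) is always checked with the coupling that uses the same branch $b$ at both points.

\begin{lemma}\label{L5}
Let $\Phi\colon\sfX\times\R\to\R$ have Euclidean Lipschitz constant at most $\theta-1/2$. Suppose that a continuous $f\colon\sfX\to\sfY$ satisfies
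$$f(w_bx)=\theta f(x)+(-1)^{b_1}\Phi(x,f(x))\qquad\text{for all }x\text{ and }b.$$
Then \textup{(B2)} holds both for the sum metric and for the Euclidean metric.
\end{lemma}
\begin{proof}
Take two distinct points of the graph, at distance $\rho$ in the metric considered. Let $a$ be the distance between their inputs, and let $y$ and $\varphi$ be the increments of $f$ and $\Phi$. Then $|\varphi|\le(\theta-1/2)\rho$. In the sum metric the coupling costs
$$\frac a2+\frac{|\theta y+\varphi|+|\theta y-\varphi|}2=\frac a2+\max\{\theta|y|,|\varphi|\}\le\theta\rho.$$
In the Euclidean metric its cost is half the sum of the distances from $(a/2,\theta y)$ to the two points $(0,\pm\varphi)$. The ellipse with these foci and major semi-axis $\theta\rho$ has minor semi-axis $\sqrt{\theta^2\rho^2-\varphi^2}\ge\rho/2$. Since $a^2+y^2=\rho^2$, the point $(a/2,\theta y)$ lies in the closed region bounded by this ellipse. So the cost is again at most $\theta\rho$.
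\end{proof}

Parts (i) and (ii) use the same random perturbation. Let $1/t$ be a positive integer, and let $S\subseteq\sfX$ be an axis-parallel cube with corners in $(t\Z)^d$. Let $V$ be the set of points of $(t\Z)^{d+1}$ in $\operatorname{int}(S)\times[-1,1]$, and let $\{\sigma_v\}_{v\in V}$ be independent fair bits with values in $\{0,1\}$. For $z=(x,y)\in\R^{d+1}$ put
$$\psi(z)\df t\sum_{v\in V}\sigma_v\Lambda_v(z),\qquad\Lambda_v(z)\df\prod_{i=1}^{d+1}\bigl(1-|z_i-v_i|/t\bigr)_+.$$
Then $0\le\psi\le t$, the function $\psi$ is $1$-Lipschitz in each coordinate, and $\psi(x,y)=0$ unless $x\in\operatorname{int}(S)$. Each value $\psi(z)$ involves at most $2^{d+1}$ bits.

In both constructions the sample can be generated by reading at most $2^{d+1}n$ bits, one after another, where the next bit to be read is determined by the inputs and the bits read so far. We call these bits, and their lattice points, \emph{exposed}. Let $\mathcal E$ be the $\sigma$-algebra generated by the inputs, the exposed bits and the internal randomness of the algorithm. Then $h$ is $\mathcal E$-measurable, and given $\mathcal E$ the other bits remain independent and fair.

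Let $v(z)$ be the lattice point nearest to $z$, with ties broken by a fixed rule. Call $z=(x,y)\in S\times[-1,1]$ \emph{unseen} if $\operatorname{dist}(x,\partial S)\ge t$ and $v(z)$ is not exposed. In this case $v(z)\in V$, and flipping $\sigma_{v(z)}$ changes $\psi(z)$ by at least $2^{-d-1}t$. Hence, for every $\mathcal E$-measurable $\xi$,
\begin{equation}\label{eq:bit}
\Ex\bigl[|\xi-\psi(z)|\,\big|\,\mathcal E\bigr]\ge2^{-d-2}t\qquad\text{if }z\text{ is unseen}.
\end{equation}
This also justifies the claim about the two irreducible chains in the introduction. For them, take $S=\sfX$ and $f=c\,\psi(\cdot,0)/t$, and let $t\to0$ with $n$ fixed. Their invariant laws have bounded densities, so \eqref{eq:bit} keeps the risk above a constant that does not depend on $n$.

\medskip\noindent\textit{Part \textup{(i)}.}
Fix $\kappa>0$ with $\kappa\le2^{-d-4}\eta$ and $\kappa(1+\sqrt{d+1})\le\theta-1/2$. Take $S=\sfX$ and $1/t=\lceil C_0n^{1/D}\rceil$, where $C_0$ is a large constant. Let $g$ and $W$ be given by Lemma \ref{LA} for these $\kappa$ and $t$. Then $|W|\le1/4$ and
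$$W(w_bx)=\theta W(x)+(-1)^{b_1}g(x_1/2).$$
On the space of continuous functions $\zeta\colon\sfX\to\R$ that vanish on $\partial\sfX$, define
$$(T\zeta)(w_bx)\df\theta\zeta(x)+(-1)^{b_1}\kappa\,\psi\bigl(x,W(x)+\zeta(x)\bigr).$$
The right-hand side vanishes for $x\in\partial\sfX$. So the $N$ pieces fit together, and $T$ maps the space to itself. It contracts the sup-norm by the factor $\theta+\kappa<1$. Its fixed point satisfies $\|\zeta\|_\infty\le\theta\|\zeta\|_\infty+\kappa t$, and therefore $\|\zeta\|_\infty\le2^{-d-4}t$. The function $f\df W+\zeta$ takes values in $\sfY$ and satisfies
\begin{equation}\label{eq:f1}
f(w_bx)=\theta f(x)+(-1)^{b_1}\bigl(g(x_1/2)+\kappa\,\psi(x,f(x))\bigr).
\end{equation}
By Lemma \ref{L5}, it satisfies (B2) for both metrics.

The initial point $Z_0=(0,W(0))$ does not depend on the bits. By \eqref{eq:f1}, $Z_{i+1}$ is determined by $Z_i$, $B_{i+1}$ and $\psi(Z_i)$. So the sample is generated in the way described above. By Lemma \ref{LA}, the set of $x$ for which $(x,W(x))$ is unseen has measure at least $1-2dt-C\sqrt{nt^D}$. This is at least $1/2$ when $C_0$ is large. Put
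$$\xi(x)\df\kappa^{-1}\bigl(h(x/2)-\theta h(x)-g(x_1/2)\bigr).$$
We use \eqref{eq:bit}, then \eqref{eq:f1} with $b=0$, together with $|\psi(x,f(x))-\psi(x,W(x))|\le\|\zeta\|_\infty$. This gives
$$2^{-d-3}t\le\Ex\Bigl[\int_\sfX|\xi(x)-\psi(x,W(x))|\,\mathrm dx\Bigr]\le\frac{N+1}{\kappa}\,\Ex\bigl[\|h-f\|_1\bigr]+2^{-d-4}t.$$
Thus $\Ex[\|h-f\|_1]\ge ct$. By Jensen's inequality, $\Ex[\er_f(h)]\ge ct^q\ge cn^{-q/D}$.

\medskip\noindent\textit{Part \textup{(ii)}.}
Here the label imitates $W$ on most of $\sfX$. Near the origin it is replaced by a value of $\psi$, which the branch $b=0$ then amplifies by the factor
$$\lambda\df N\theta=2^{D-1}>1.$$

\smallskip\noindent\textit{Step 1: the construction.}
Let $t$ be the largest power of $1/2$ not exceeding $n^{-1/D}(\ln n)^{-2}$. Let $K$ be the least integer with $\theta^K\le t$, and let $\delta$ be the largest power of $1/2$ not exceeding $1/(2000K)$. Then $\delta$ is of order $1/\ln n$, and $t/\delta\to0$. Take $S\df[6\delta,7\delta]^d$, and let $g$ and $W$ be given by Lemma \ref{LA} with $\kappa=\eta$. Writing $\langle a\rangle\df\min\{1,a_+\}$, define
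$$\omega(u)\df\Bigl\langle\frac{\operatorname{dist}(u,\frac12\Z)}{\delta}-5\Bigr\rangle,\qquad\alpha(x)\df\Bigl\langle5-\frac{|x|_\infty}{\delta}\Bigr\rangle,\qquad\gamma(x)\df\Bigl\langle2-\frac{|x|_\infty}{4\delta}\Bigr\rangle$$
and
$$U(x)\df\sum_{k\ge0}\theta^kg(2^kx_1)\prod_{j=0}^k\omega(2^jx_1).$$
The function $U$ is continuous, $|U|\le1/4$, and $U(x)=0$ when $x_1\le5\delta$. Moreover,
\begin{equation}\label{eq:U}
U(w_bx)=\omega(x_1/2)\bigl((-1)^{b_1}g(x_1/2)+\theta U(x)\bigr).
\end{equation}
Set $F(0)\df1$ and, recursively over dyadic shells,
$$F(x)\df\begin{cases}U(x),&|x|_\infty\ge4\delta,\\ t\gamma(2x)+\psi(2x,U(2x)),&2\delta\le|x|_\infty\le4\delta,\\ \min\{1,\lambda F(2x)+t\},&0<|x|_\infty\le2\delta.\end{cases}$$
The first two formulas both give $0$ when $|x|_\infty=4\delta$, and the last two both give $t$ when $|x|_\infty=2\delta$. Hence $F$ is continuous away from the origin. It is non-negative on the middle shell, and each further halving of $x$ raises it by at least $t$ until it reaches $1$. So $F=1$ near the origin, and $F\colon\sfX\to\sfY$ is continuous.

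\smallskip\noindent\textit{Step 2: contraction.}
We claim that $F(w_bx)=G_b(x,F(x))$, where
\begin{align*}
G_b(x,y)\df{}&\omega(x_1/2)\bigl((-1)^{b_1}g(x_1/2)+\theta y\bigr)\\&+\mathbf 1_{\{b=0\}}\min\{1,\lambda\alpha(x)y+t\gamma(x)\}+\mathbf 1_{\{b=0\}}\psi(x,y).
\end{align*}
At $y=F(x)$ the first term equals $U(w_bx)$. This follows from \eqref{eq:U}, since $\omega(x_1/2)=0$ wherever $F(x)\ne U(x)$. The claim follows when $b\ne0$ or $|x|_\infty\ge8\delta$, since the other two terms then vanish. Now let $b=0$ and $|x|_\infty\le8\delta$, so that the first term is zero. If $|x|_\infty\ge4\delta$, then $F(x)=U(x)$ and $\alpha(x)U(x)=0$, and we recover the second formula for $F(x/2)$. If $|x|_\infty\le4\delta$, then $\alpha(x)=\gamma(x)=1$ and $\psi(x,\cdot)=0$, and we recover the third.

The three terms of $G_b$ can depend on $y$ only when $x_1>10\delta$, when $|x|_\infty<5\delta$, and when $x\in S$, respectively. These sets are disjoint. The Lipschitz constants of the terms in $y$ are at most $\theta$, $N\theta$ and $1\le N\theta$, and the last two terms occur for a single $b$. Also, for $|y|\le1$ each term is $(C/\delta)$-Lipschitz in $x$. Consequently,
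$$\frac1N\sum_b|F(w_bx)-F(w_bx')|\le\theta|F(x)-F(x')|+\frac C\delta|x-x'|.$$
Put $f\df c_0\delta F$, where $c_0\in(0,1]$ satisfies $c_0C\le\theta-1/2$. Then (B2) holds for the sum metric.

\smallskip\noindent\textit{Step 3: most of $S$ is unseen.}
Each value $F(x)$ involves at most one value of $\psi$, at a point determined by $x$. So, for any initial distribution, at most $2^{d+1}n$ bits are exposed.

Let $S'$ be the set of $x\in S$ with $\omega(2^jx_1)=1$ for all $0\le j<K$, and let $x$ be uniform on $S$. If $2^j\delta\le1/32$, then $2^jx_1\in[6\delta,1/4]$, and so $\omega(2^jx_1)=1$. If $2^j\delta\ge1/16$, then $2^jx_1$ modulo $1$ has density at most $16$, while $\{\omega<1\}\cap[0,1]$ has measure $24\delta$. Therefore
$$\Leb(S\setminus S')\le384K\delta\cdot\delta^d\le\delta^d/5.$$
On $S'$ we have $|U-W|\le\theta^K/4\le t/4$. Thus, if $x\in S'$ and $v(x,U(x))$ is exposed, then $(x,W(x))$ lies in a cube of side $2t$ centered at an exposed point. By Lemma \ref{LA}, the set of such $x$ has measure at most $C\sqrt{nt^D}\le C(\ln n)^{-D}$. This is $o(\delta^d)$, because $D>d$. The points within distance $t$ of $\partial S$ also have measure $o(\delta^d)$. Hence, for large $n$, the set $S''$ of $x\in S$ for which $(x,U(x))$ is unseen has measure at least $\delta^d/2$.

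\smallskip\noindent\textit{Step 4: amplification.}
Let $k$ be the largest integer with $\lambda^kt\,(2+1/(\lambda-1))\le1$. For large $n$ we have $k\ge0$, and $c\le\lambda^kt\le1$. For $x\in S$, the truncation at $1$ is inactive during the first $k$ steps of the recursion started at $x/2$, so
$$F(2^{-k-1}x)=\lambda^k\psi(x,U(x))+\lambda^kt\gamma(x)+t\,\frac{\lambda^k-1}{\lambda-1}.$$
Only the first term is random. By \eqref{eq:bit} and Jensen's inequality,
$$\Ex\bigl[|h(2^{-k-1}x)-f(2^{-k-1}x)|^q\,\big|\,\mathcal E\bigr]\ge\bigl(c_0\delta\lambda^k2^{-d-2}t\bigr)^q\ge c\delta^q\qquad\text{for }x\in S''.$$
Since $2^{-kd}=\lambda^{-kq_*}\ge t^{q_*}$, the set $2^{-k-1}S''$ has measure at least $c\delta^dt^{q_*}$. We conclude that
$$\Ex[\er_f(h)]\ge c\,\delta^{q+d}t^{q_*}\ge cn^{-q_*/D}(\ln n)^{-q-d-2q_*}.$$

\medskip\noindent\textit{Part \textup{(iii)}.}
Now $d=1$ and $\lambda=2\theta=2^{D-1}$. Put $a\df(2n)^{1-D}/2$, and let $n$ be so large that $4a\le\theta-1/2$. For $M\in\{1/2,1\}$, define
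$$f_M(x)\df\min\{M,\,a(x^{1-D}-\lambda)_+\},\qquad f_M(0)\df M.$$
This function is continuous and vanishes on $[1/2,1]$. A direct computation gives
$$f_M(x/2)=\min\bigl\{M,\ \lambda f_M(x)+a\lambda\bigl(\max\{x,1/2\}^{1-D}-1\bigr)\bigr\}.$$
The last summand is $8a$-Lipschitz in $x$. So, in the sum metric, the coupling costs at most $(1/2+4a)|x-x'|+\theta|f_M(x)-f_M(x')|$, and (B2) holds.

The functions $f_{1/2}$ and $f_1$ agree on $[1/(2n),1]$. They differ by $1/2$ wherever $ax^{1-D}\ge2$, which is an interval of length $c/n$. Every $X_i$ is uniform, so with probability at least $1/2$ all $n$ inputs lie in $[1/(2n),1]$. On this event the two functions produce the same sample, and every $h$ satisfies $\er_{f_{1/2}}(h)+\er_{f_1}(h)\ge c/n$.\qed

\section{Appendix}

It remains to construct the Weierstrass-type function used in the lower bounds. Call $g\colon\R\to\R$ \emph{antiperiodic} if $g(u+1/2)=-g(u)$ for all $u$. Such a function is $1$-periodic and satisfies $\|g\|_\infty\le\Lip(g)/4$. For any bounded $g$, write
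$$W_g(u)\df\sum_{k\ge0}\theta^kg(2^ku).$$

\begin{lemma}\label{LA}
For every $\kappa\in(0,1]$ there is a constant $C_\kappa$, depending only on $d$, $\eta$ and $\kappa$, with the following property. For each $t\in(0,1]$ there is an antiperiodic $g$ with $\Lip(g)\le\kappa$ such that $W(x)\df W_g(x_1)$ satisfies
$$\Leb\{x\in\sfX\colon(x,W(x))\in E\}\le C_\kappa\sqrt{mt^D}$$
whenever $E\subset\R^{d+1}$ is a union of $m$ axis-parallel cubes of side $2t$.
\end{lemma}
\begin{proof}
Put $s\df\log_2(1/\theta)\in(0,1)$, so that $D=d+1-s$. In this proof, constants may depend on $\kappa$. Let $\mathscr L_M$ be the space of continuous $1$-periodic functions that are affine on each dyadic interval of length $2^{-M}$.

\smallskip\noindent\textit{Step 1: separating nearby points.}
Since $1/2<\theta<1$, there is $C_1$ such that
$$\sum_{k\ge0}\theta^k\min\{2^ka,1\}\le C_1a^s\qquad\forall a\in(0,1].$$
Fix $M\ge2$ with $2^{Ms}\ge8C_1$. Let $I$ be a union of two adjacent dyadic intervals of length $2^{-M}$, extended with period $1$. Define
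$$g_I(u)\df\int_0^u\bigl(\mathbf 1_I(v)-2^{1-M}\bigr)\,\mathrm dv.$$
There are finitely many such functions, and they belong to $\mathscr L_M$. By periodicity, $g_I(v)-g_I(u)\ge-2^{1-M}\min\{v-u,1\}$ for $u<v$.

Suppose that $a\df v-u\in(0,2^{-M}]$. Choose $j\ge0$ with $2^{-M-1}<2^ja\le2^{-M}$, and choose $I$ containing $[2^ju,2^jv]$. Since $\theta^j\ge(2^Ma)^s$,
$$W_{g_I}(v)-W_{g_I}(u)\ge\theta^j2^ja-2^{1-M}C_1a^s\ge2^{-M-1}(2^{Ms}-4C_1)a^s\ge ca^s.$$

\smallskip\noindent\textit{Step 2: passing to antiperiodic functions.}
For every $l\ge0$ and $g\in\mathscr L_l$ there is an antiperiodic $\tilde g\in\mathscr L_l$ such that $W_g-W_{\tilde g}$ is Lipschitz. For $l=0$ the function $g$ is constant, and $\tilde g=0$ works. For $l\ge1$, write $g(u)=g^-(u)+g^+(2u)$, where
$$g^-(u)\df\frac{g(u)-g(u+1/2)}2,\qquad g^+(u)\df\frac{g(u/2)+g(u/2+1/2)}2.$$
Then $g^-\in\mathscr L_l$ is antiperiodic, $g^+\in\mathscr L_{l-1}$, and $W_g=W_{g^-}+\theta^{-1}(W_{g^+}-g^+)$. The assertion follows by induction.

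Apply this to the functions $g_I$, and multiply the results by a small constant. Since $s<1$, the Lipschitz corrections are negligible at small distances. We obtain antiperiodic functions $g_1,\dots,g_L$ and $a_0>0$ such that $\sum_i\Lip(g_i)\le\kappa$ and
\begin{equation}\label{eq:emb}
\max_i|W_{g_i}(u)-W_{g_i}(v)|\ge c|u-v|^s\qquad\text{whenever }|u-v|\le a_0.
\end{equation}

\smallskip\noindent\textit{Step 3: a random combination.}
We may assume that $2t\le a_0$, as otherwise the lemma holds with a large $C_\kappa$. Let $g\df\sum_i\xi_ig_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. For $0<|u-v|\le a_0$, condition on all coefficients except one that attains the maximum in \eqref{eq:emb}. This gives
$$\Prob\bigl(|W_g(u)-W_g(v)|\le2t\bigr)\le Ct|u-v|^{-s}.$$
Hence the set
$$H\df\{(x,x')\in\sfX^2\colon|x-x'|_\infty\le2t,\ |W(x)-W(x')|\le2t\}$$
has expected measure at most $Ct^{d-1}\cdot t\int_0^{2t}a^{-s}\,\mathrm da\le Ct^D$. Fix a realization of $g$ for which the measure of $H$ is at most $Ct^D$.

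Given $E$, split $\{x\colon(x,W(x))\in E\}$ into disjoint sets $A_1,\dots,A_m$ according to the first cube that contains $(x,W(x))$. The sets $A_j\times A_j$ are disjoint subsets of $H$. By the Cauchy--Schwarz inequality,
$$\sum_j\Leb(A_j)\le\Bigl(m\sum_j\Leb(A_j)^2\Bigr)^{1/2}\le C\sqrt{mt^D},$$
as required.
\end{proof}

\begin{thebibliography}{BKM25}

\bibitem[ABK24]{ABK} R. Anttila, B. B\'ar\'any and A. K\"aenm\"aki. Level sets of prevalent H\"older functions. arXiv:2402.08520, 2024.

\bibitem[A83]{A} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296, 1983.

\bibitem[Bar86]{Ba} M. F. Barnsley. Fractal functions and interpolation. \emph{Constr. Approx.}, 2, 1986.

\bibitem[BKM25]{BKM} Z. Buczolich, A. K\"aenm\"aki and B. Maga. Level sets of prevalent Weierstrass functions. Preprint, 2025.

\bibitem[Buc26]{Bu} Z. Buczolich. Purely unrectifiable sets, fractal percolation and graphs of functions. arXiv:2606.15745, 2026.

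\bibitem[GO02]{GO} P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56, 2002.

\bibitem[Hun98]{H} B. R. Hunt. The Hausdorff dimension of graphs of Weierstrass functions. \emph{Proc. Amer. Math. Soc.}, 126, 1998.

\bibitem[Kes73]{Ke} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131, 1973.

\bibitem[Klo18]{K} B. R. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

\bibitem[KMY84]{KMY} J. L. Kaplan, J. Mallet-Paret and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. \emph{Ergodic Theory Dynam. Systems}, 4, 1984.

\bibitem[KP95]{KP} S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans. Inform. Theory}, 41, 1995.

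\bibitem[KVR26]{KVR} O. Kachaiev, S. Villa and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

\bibitem[Nov88]{N} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem[Rie21]{R} A. Riekert. Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. arXiv:2101.06936, 2021.

\bibitem[San25]{S} N. Sandri\'c. Rademacher learning rates for iterated random functions. arXiv:2506.13946, 2025.

\bibitem[SB14]{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[SS23]{SS} N. Sandri\'c and S. \v Sebek. Learning from non-irreducible Markov chains. \emph{J. Math. Anal. Appl.}, 523, 2023.

\bibitem[Sta97]{St} J. Stark. Invariant graphs for forced systems. \emph{Phys. D}, 109, 1997.

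\bibitem[ZSM22]{ZSM} I. Ziemann, H. Sandberg and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

\end{thebibliography}

\end{document}
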